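# Secure Coded Caching with Colluding Users: Sharp Outer Bounds for Unbalanced Demands, beyond Shannon-Type Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far caches of size $M$ can reduce the load of a secure coded caching system in which up to $l$ users collude. Codes may be nonlinear and files may have any length. Our main result concerns demands in which $p=l^{\alpha+o(1)}$ users request one file and all other users request a second file, where $0<\alpha<1$ and $l\to\infty$. If $M=l^{\beta+o(1)}$ and $\beta/(1-\alpha)$ is positive and not an integer, the optimal load is $(1+o(1))\,p/\lceil\beta/(1-\alpha)\rceil$. If $M$ is superpolynomial in $l$ and $\log M=l^{o(1)}$, it is $(1+o(1))\,p\log(l/p)/\log M$. The same outer bound determines the worst-case load within a factor $l^{o(1)}$, for any $N\ge2$ files and $K>l$ users, when $M\ge2$ and $\log M=l^{o(1)}$. We also prove that Shannon-type inequalities miss the worst-case load by a polynomial factor. With two files and $M=44l^2$, they give no bound above $10\sqrt l$, while the optimal load is $l^{1-o(1)}$.

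## I. Introduction

Coded caching uses storage at the users to shorten a later broadcast [1]. For paid content, the files must also be hidden from outsiders [2] and from users who did not request them [3]. Ma and Shao [4] extended the latter requirement to coalitions. In their system, a server holds $N$ files, each of $K$ users stores $M$ files' worth of data, and up to $l$ users may pool their caches. The problem is to find the smallest communication load $R$.

For $M\ge2$, the scheme of [4] has load $O(\min\{K,l+N/M\})$. It is shown there to be within a factor 12 of optimal at most of its corner points when $K\le3N$. However, the outer bound of [4] never exceeds $N/2$. With a small library and large coalitions, it does not tell whether the term $l$ is needed, or whether larger caches could remove it. The recent exact results in [5], [6] concern $l=1$.

The same difficulty arises in one-time broadcast encryption [8], where one message is sent to $p$ privileged users and hidden from $l$ others. Tight storage bounds are known when the broadcast is as short as the message [9]. For longer broadcasts, the constructions in [10]–[12] trade storage against load, essentially by serving $g$ users with each transmission. Luby and Staddon [12] proved nearly matching bounds in a combinatorial model where users hold subsets of a pool of keys. For unrestricted codes, converses have been largely missing, as discussed in [13, Sec. 4].

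This paper makes two contributions.

- We prove an outer bound for all codes. Serving more than $g$ privileged users per transmission needs a cache of size about $(l/p)^g$. For demands in which $p=l^{\alpha+o(1)}$ users request one file and the rest request another, this gives the leading constant of the optimal load, in the memory ranges stated in the abstract. It also shows that the scheme of [4] is optimal within a factor $l^{o(1)}$ when $M\ge2$ and $\log M=l^{o(1)}$, with no condition on $K/N$.
- We prove that Shannon-type inequalities cannot give a bound above $7\sqrt{Nl}$ when $N\le l$ and $M\ge44l^2$. This covers cut-set bounds, the outer bound of [4], and computer-aided bounds based on these inequalities [7].

Section II gives the model and Section III the results. Section IV describes the scheme for the inner bound, Section V proves the outer bound, and Section VI concludes. The remaining proofs are in the appendices.

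## II. Problem Formulation

### A. System Description

The server has $N\ge2$ independent files $W_1,\dots,W_N$, each uniform on $[2^F]$, and an independent finite random key $\Theta$. It fills the cache $Z_k$ of each user $k\in[K]$ before the demands are known. After learning $D=(d_1,\dots,d_K)\in[N]^K$, it broadcasts $X_D$. Up to $l$ users may collude, where $1\le l<K$.

### B. Formal Statement

Write $\Omega=(W_{[N]},\Theta)$ and $D(L)=\{d_k:k\in L\}$. In a secure caching code, $Z_k$ and $X_D$ are functions of $\Omega$ taking at most $2^{MF}$ and $2^{R_DF}$ values, respectively. For all $k$, all $D$ and all $L\subseteq[K]$ with $1\le|L|\le l$, we require

$$H(W_{d_k}\mid Z_k,X_D)=0,\tag{1}$$

$$I(W_{[N]};Z_L)=0,\tag{2}$$

$$I(W_{[N]\setminus D(L)};X_D,Z_L)=0.\tag{3}$$

All entropies are measured in units of $F$ bits.

The system description in [4] allows up to $l$ colluders, while its formulas list only $|L|=l$. We follow the description. Our outer bounds also hold under the other reading if $K\ge2l$, since the coalitions in Section V-B can then be enlarged with users who request file 2.

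As in [7], we group demands by type. A demand has *type $p$* if exactly $p$ users request one file and the other $K-p$ users request one other file.

**Definition 1.** Over all secure caching codes with memory load $M$ and any $F$, let $R^*(M)$ be the infimum of $\max_D R_D$. Let $R_p^*(M)$ be the infimum of the maximum of $R_D$ over demands of type $p$.

By (1) and (2), $R^*(M)\ge R_p^*(M)\ge1$.

## III. Main Results

We begin with the inner bound, which adapts known key distribution methods [10]–[12].

**Theorem 1.** *Let $1\le g\le p\le l$ be integers. If $M\ge9(11l/p)^{g-1}$, then*

$$R_p^*(M)\le\frac pg+\frac{p}{\ln(M/3)}+2 .$$

The main result is that the term $p/g$ cannot be improved until the memory grows by almost another factor $l/p$.

**Theorem 2.** *Let $p,g,m$ be positive integers, let $0<\delta<1$, and put*

$$\Gamma=\left(\frac{32(m+1)g}{\delta}\right)^{m+3}p^{1/m}.$$

*If $1\le M\le\left(\dfrac{l}{p\,\Gamma}\right)^{g}$, then $R_p^*(M)\ge(1-\delta)\dfrac pg$.*

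The two bounds meet asymptotically. In both corollaries below, $l\to\infty$, while $N\ge2$ and $K>l$ may depend on $l$ in any way.

**Corollary 1.** *Let $p=l^{\alpha+o(1)}$ with $0<\alpha<1$ fixed.*

*a) If $M=l^{\beta+o(1)}$, where $\beta>0$ is fixed and $\beta/(1-\alpha)$ is not an integer, then*

$$R_p^*(M)=(1+o(1))\frac{p}{\lceil\beta/(1-\alpha)\rceil}.$$

*b) If $\log M/\log l\to\infty$ and $\log M=l^{o(1)}$, then*

$$R_p^*(M)=(1+o(1))\frac{p\log(l/p)}{\log M}.$$

Theorem 2 and Corollary 1 also hold for one-time broadcast encryption of a uniform message to any $p$ of $K>l$ users, secure against $l$ others. The outer bound uses only the size constraints and inequality (9) below, which holds in that model too. The inner bound is the first key system of Section IV.

**Corollary 2.** *For every integer $m\ge1$ there is $c_m>0$ such that, for all $N,K,l$ and $M\ge2$,*

$$R^*(M)\ge c_m\frac{l^{1-1/m}}{(\log_2 2M)^{m+4}}.\tag{4}$$

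*If also $\log M=l^{o(1)}$, then*

$$l^{-o(1)}\min\Big\{K,\;l+\frac NM\Big\}\le R^*(M)\le6\min\Big\{K,\;l+\frac NM\Big\},$$

*and the upper bound is achieved by the scheme of [4].*

A *polymatroid* is a monotone submodular set function that vanishes on the empty set. Call $(M,R)$ *Shannon-feasible* if some polymatroid on the symbols $W_n,\Theta,Z_k,X_D$ satisfies all the entropy constraints of Section II with every $R_D\le R$. No derivation from Shannon-type inequalities among these variables can exclude such a pair.

**Theorem 3.** *If $2\le N\le l<K$, then $(44l^2,\,7\sqrt{Nl})$ is Shannon-feasible.*

For $N=2$, the Shannon outer bound therefore permits load $10\sqrt l$ with a cache of size $44l^2$. By (4), the optimal load at this cache size is $l^{1-o(1)}$, and load $10\sqrt l$ requires $M\ge\exp(l^{\Omega(1)})$.

## IV. Cache Assignment and Communication Scheme

### A. The General Scheme

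We first build a *key system* that sends one file to a set $S$ of given size and hides it from any $c\le K-|S|$ users outside $S$. Symbols lie in a sufficiently large field of characteristic two.

*1) Placement.* Fix an integer $q\ge2$. For each $a\in[q]^K$, draw an independent uniform symbol $E_a$. User $k$ stores the $q^{K-1}$ symbols with $a_k=1$.

*2) Transmission.* Let $\mathcal G$ be a family of nonempty subsets of $S$ that is invariant under permutations of $S$. For $G\in\mathcal G$, consider the keys with $\{k\in S:a_k=1\}=G$. There are

$$n_G=(q-1)^{|S|-|G|}q^{K-|S|}$$

of them, and every member of $G$ knows them all. Multiply them by a $k_G\times n_G$ Cauchy matrix, where $k_G=n_G(1-1/q)^c$, to obtain $k_G$ pads.

Each $k\in S$ can compute the same number $f=\sum_{G\ni k}k_G$ of pads. The server splits the file into $f$ symbols, encodes them with an MDS code of length $\sum_Gk_G$, and adds a different pad to each coded symbol.

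*3) Correctness and secrecy.* A member of $S$ uncovers $f$ coded symbols and decodes. A set of at most $c$ users outside $S$ misses at least $k_G$ of the keys belonging to each $G$. Any $k_G$ columns of the Cauchy matrix are independent, and different sets $G$ use disjoint keys. Hence all pads are jointly uniform given the keys of these users.

The system has memory load $q^{K-1}/f$ and communication load $\sum_Gk_G/f$.

*4) The rate pair.* We use two independent key systems, with $F$ chosen to suit both.

The first serves the group of $p$ users. Let $\mathcal G$ consist of all $g$-subsets, and take $c=\min\{l,K-p\}$ and $q=\lceil(p+l)/g\rceil+1$. The load is $p/g$. Since $\binom{p-1}{g-1}\ge(p/g)^{g-1}$ and $qg\le4l$, the memory is

$$\frac{q^{g-1}}{\binom{p-1}{g-1}}\Big(\frac q{q-1}\Big)^{p+c-g}\le e^g\Big(\frac{4l}p\Big)^{g-1}\le\frac M3 .$$

The second serves the other $K-p$ users. Let $\mathcal G$ consist of all nonempty subsets, and take $c=p$ and $q=\lceil p/\ln(M/3)\rceil+1$. Then $f=q^{K-1}(1-1/q)^p$. The load is at most $q$, and the memory is at most $e^{p/(q-1)}\le M/3$.

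Each user also stores a private key of one file, with which demands of other types are served individually. The total memory is at most $M$.

The caches are independent of the files, so (2) holds. For a demand of type $p$, a coalition inside one group learns nothing about the other group's file. A coalition meeting both groups has requested both transmitted files. Thus (3) holds, and Theorem 1 is proved. ∎

### B. Example

Consider one key system with $K=5$, $S=\{1,2,3\}$ and $q=c=2$, where $\mathcal G$ consists of the pairs in $S$. Each pair has four keys. One of them is unknown to both users 4 and 5, so their sum is a secret pad. For a file $(A_1,A_2)$ and pads $P_{12},P_{13},P_{23}$, the server sends

$$A_1+P_{12},\qquad A_2+P_{13},\qquad A_1+A_2+P_{23}.$$

Each member of $S$ uncovers two symbols, and the load is $3/2$.

## V. Proof of the Outer Bound

We assign a potential to a family of broadcasts. It measures how well the whole family can be described in advance, at $g$ different description sizes. The potential starts at no more than $gR$. We reveal the $p$ privileged users one at a time and show that each lowers it by almost 1.

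For linear codes, the decrease would come from intersecting a description with the new user's cache. General random variables have no such intersection, and Lemmas 1 and 2 provide a substitute.

Several ingredients are borrowed. The functional in Lemma 1 is the information form of hypercontractivity [15]. Drawing an auxiliary variable conditionally independently is the step behind the Zhang–Yeung inequality [14]. Condition (8) is a strong data processing inequality [16] with an additive slack. The potential is a sum of information bottleneck functionals [17], and revealing one coordinate at a time follows the pattern of information complexity proofs [18].

All random variables below are finite. For a finite family $\{X_S\}$, we write $\mathbb E_S$ for the uniform average over the index. Auxiliary variables live on an extension of the probability space and do not depend on this index.

### A. Shrinking an Auxiliary Variable

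**Lemma 1.** *Let $0<\kappa\le\varepsilon\le1$, and let $B,V,Z$ be random variables with $i=I(V;Z\mid B)$. There is a channel from $(B,V,Z)$ to a variable $V'$ such that*

$$I(V';Z\mid B)\le2i/\varepsilon,\qquad I(V';V,Z\mid B)\le i/\kappa,\tag{5}$$

*and, for every $X$ for which $V'-(B,V,Z)-X$ is a Markov chain,*

$$I(X;Z\mid B,V')\le(1+2\varepsilon)I(X;Z\mid B,V)+\kappa I(X;V\mid B).\tag{6}$$

*Proof.* Every information term in this proof is also conditioned on $B$. Among all $U$ jointly distributed with $(B,V,Z)$, let $V'$ maximize

$$\Psi(U)=I(U;Z)-(1+\varepsilon)I(U;Z\mid V)-\kappa I(U;V).$$

Up to a constant, $\Psi(U)$ is the average of a continuous function of the conditional law of $(B,V,Z)$ given $U$. Carathéodory's theorem bounds the alphabet of $U$, so the maximum is attained by compactness.

A constant $U$ has $\Psi(U)=0$. Therefore

$$\varepsilon I(V';Z\mid V)+\kappa I(V';V)\le I(V';Z)-I(V';Z\mid V)\le i,\tag{7}$$

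where the middle expression equals $I(V;Z)-I(V;Z\mid V')$. Since $\kappa\le\varepsilon$, this gives $I(V';V,Z)\le i/\kappa$. It also gives $I(V';Z)\le i+i/\varepsilon$. This proves (5).

The pair $(V',X)$ is also a candidate for $U$, so $\Psi(V',X)\le\Psi(V')$. By the chain rule,

$$I(X;Z\mid V')\le(1+\varepsilon)I(X;Z\mid V,V')+\kappa I(X;V\mid V').$$

The Markov chain gives

$$I(X;Z\mid V,V')\le I(X;Z,V'\mid V)=I(X;Z\mid V),$$

$$I(X;V\mid V')\le I(X;V,Z,V')=I(X;V)+I(X;Z\mid V).$$

Substituting and using $\kappa\le\varepsilon$ proves (6). ∎

The channel in Lemma 1 does not depend on $X$. One variable $V'$ therefore serves a whole family of broadcasts, and the lemma can be iterated.

**Lemma 2.** *Let $\Omega,B,V,Z$ and $\{X_S\}$ be jointly distributed, with $H(X_S)\le p$ and $p\ge1$. Let $t>0$, $0\le\sigma\le1$, $0<\varepsilon\le1$, and let $m\ge1$ be an integer. Suppose that every auxiliary variable $U$ satisfies*

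$$\mathbb E_S I(X_S;U\mid B)\le\frac1tI(U;\Omega\mid B)+\sigma.\tag{8}$$

*If $I(V;Z\mid B)\le t\,\varepsilon(\varepsilon/2)^mp^{-1/m}$, then*

$$1+\mathbb E_SI(X_S;Z\mid B)\le(1+2\varepsilon)^{m+1}\big(1+\mathbb E_SI(X_S;Z\mid B,V)\big)+\sigma .$$

*Proof.* Put $\rho_r=p^{1-r/m}\ge1$ for $0\le r\le m$, and let $V_0=V$. For $r<m$, apply Lemma 1 to $(B,V_r,Z)$ with $\kappa_r=\varepsilon/(2\rho_r)$. Draw the output $V_{r+1}$ conditionally independently of all earlier variables given $(B,V_r,Z)$. Define

$$a_r=\mathbb E_SI(X_S;Z\mid B,V_r),\qquad u_r=\mathbb E_SI(X_S;V_r\mid B).$$

By the first part of (5), $I(V_r;Z\mid B)\le(2/\varepsilon)^rI(V;Z\mid B)$. Data processing and the second part of (5) then give

$$\frac1tI(V_{r+1};\Omega\mid B)\le\frac{(2/\varepsilon)^{r+1}\rho_r}{t}\,I(V;Z\mid B)\le\varepsilon\rho_{r+1}.$$

By (8), $u_{r+1}\le\varepsilon\rho_{r+1}+\sigma$. Also $u_0\le p=\rho_0$. Hence $u_r\le2\rho_r$ for all $r$, and $u_m\le\varepsilon+\sigma$.

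Averaging (6) over $S$ gives $a_{r+1}\le(1+2\varepsilon)a_r+\varepsilon$. Thus

$$1+a_m\le(1+2\varepsilon)^m(1+a_0).$$

Finally, $\mathbb E_SI(X_S;Z\mid B)\le a_m+u_m\le a_m+\varepsilon+\sigma$, and the claim follows. ∎

### B. The Demands and the Potential

Fix a code under the hypotheses of Theorem 2, and let $R$ be its largest load on demands of type $p$. We may assume $R\le p$. Set

$$\varepsilon=\frac{\delta}{16(m+1)g},\qquad w=\Big\lfloor\frac lp\Big\rfloor,\qquad \lambda=\frac1{\varepsilon w},\qquad \tau=2w\Big(\frac\varepsilon2\Big)^{m+2}p^{-1/m}.$$

Here $\Gamma=(2/\varepsilon)^{m+3}p^{1/m}$, and $M\ge1$ implies $l\ge p\Gamma$. Since $2w\ge l/p$, we have $\tau\ge(2/\varepsilon)\,l/(p\Gamma)$. We will use the consequences

$$w\ge\frac1\varepsilon,\qquad \tau\ge2,\qquad \frac{2M}{\tau^g}\le\varepsilon,\qquad 2\tau\lambda=\varepsilon\Big(\frac\varepsilon2\Big)^mp^{-1/m}\le\varepsilon .$$

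Divide the first $pw\le l$ users into $p$ ordered blocks of $w$ users. Consider the sets $S$ that contain exactly one user from each block. Let $X_S$ be the broadcast when the users in $S$ request file 1 and all others request file 2.

For $k\in S$ and $T\subseteq[pw]\setminus S$, we claim that

$$I(X_S;Z_k\mid W_1,Z_T)\ge1.\tag{9}$$

By (2), $I(W_1;Z_k\mid Z_T)=0$. So the left side of (9) equals

$$I(X_S,W_1;Z_k\mid Z_T)\ge I(W_1;Z_k\mid X_S,Z_T)=H(W_1\mid X_S,Z_T)=1 .$$

The last two steps use (1), and (3) for the coalition $T\cup\{K\}$.

Let $\mathcal S$ be a nonempty family of these sets, and let $B$ be a function of $\Omega$. For a sequence $C=(C_1,\dots,C_g)$ of auxiliary variables, write $C^j=(C_1,\dots,C_j)$ and define

$$J(C;\mathcal S,B)=\sum_{j=1}^g\Big[\tau^{-j}I(C^j;\Omega\mid B)+\mathbb E_{S\in\mathcal S}H(X_S\mid B,C^j)\Big].$$

The potential is $P(\mathcal S,B)=\inf_CJ(C;\mathcal S,B)$. Taking $C$ constant shows that

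$$0\le P(\mathcal S,B)\le gR.\tag{10}$$

The next lemma says that $C$ can be improved if it carries little information about a cache that is correlated with every broadcast in the family.

**Lemma 3.** *Suppose that $I(X_S;Z_k\mid B)\ge1$ for all $S\in\mathcal S$, and that $\sum_j\tau^{-j}I(C^j;Z_k\mid B)\le\lambda$. Then*

$$P(\mathcal S,B)\le J(C;\mathcal S,B)-(1-\delta/2).$$

*Proof.* Put $B_j=(B,C^j)$ and

$$\sigma_j=\sup_U\Big[\mathbb E_SI(X_S;U\mid B_j)-2\tau^{-j}I(U;\Omega\mid B_j)\Big]\ge0 .$$

We first show that

$$P(\mathcal S,B)\le J(C;\mathcal S,B)-\sum_j\sigma_j.\tag{11}$$

The expression defining $\sigma_j$ depends only on the channel from $(\Omega,C^j)$ to $U$. Choose one such channel for each $j$. Draw their outputs $U_1,\dots,U_g$ independently given $(\Omega,C)$, and replace each $C_j$ by $(C_j,U_j)$.

The $j$th entropy term of $J$ falls by at least $\mathbb E_SI(X_S;U_j\mid B_j)$. The $j$th mutual information rises by

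$$\sum_{i\le j}I(U_i;\Omega\mid B_j,U_1,\dots,U_{i-1})\le\sum_{i\le j}\big[H(U_i\mid B_i)-H(U_i\mid\Omega,B_i)\big]=\sum_{i\le j}I(U_i;\Omega\mid B_i).$$

Since $\sum_{j\ge i}\tau^{-j}\le2\tau^{-i}$, taking suprema over the channels proves (11).

It remains to show that $\sum_j\sigma_j\ge1-\delta/2$. We may assume that every $\sigma_j\le1$. Let $b_j=\mathbb E_SI(X_S;Z_k\mid B_j)$. At the first level,

$$b_1\ge1-I(C_1;Z_k\mid B)\ge1-\tau\lambda\ge1-\varepsilon .$$

At the last level, the choice $U=Z_k$ gives $b_g\le\sigma_g+2M\tau^{-g}\le\sigma_g+\varepsilon$.

For $j<g$, condition (8) holds with $B_j$ in place of $B$, with $t=\tau^j/2$ and $\sigma=\sigma_j$. Moreover,

$$I(C_{j+1};Z_k\mid B_j)\le\tau^{j+1}\lambda=t\,\varepsilon(\varepsilon/2)^mp^{-1/m}.$$

Lemma 2 with $V=C_{j+1}$ therefore gives

$$1+b_j\le(1+2\varepsilon)^{m+1}(1+b_{j+1})+\sigma_j .$$

Combining all levels, we obtain

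$$2-\varepsilon\le(1+2\varepsilon)^{(m+1)g}\Big(1+\varepsilon+\sum_j\sigma_j\Big).$$

Since $(1+2\varepsilon)^{-(m+1)g}\ge1-\delta/8$, it follows that $\sum_j\sigma_j\ge1-\delta/4-2\varepsilon\ge1-\delta/2$. ∎

### C. Revealing the Users

We choose the member of $S$ in each block uniformly at random, one block after another. At each stage, $\mathcal S$ is the family of sets consistent with the choices so far. We take $B=(W_1,Z_T)$, where $T$ consists of the users who precede the chosen user in each processed block.

Fix a stage and a sequence $C$. Let $k_1,\dots,k_w$ be the users of the next block. If $k_s$ is chosen, the new state is

$$\mathcal S_s=\{S\in\mathcal S:k_s\in S\},\qquad B^{(s)}=(B,Z_{k_1},\dots,Z_{k_{s-1}}).$$

Define $\lambda_s=\sum_j\tau^{-j}I(C^j;Z_{k_s}\mid B^{(s)})$. Since caches are functions of $\Omega$,

$$I(C^j;\Omega\mid B^{(s)})=I(C^j;\Omega\mid B)-\sum_{r<s}I(C^j;Z_{k_r}\mid B^{(r)}).$$

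Further conditioning does not increase the entropy terms of $J$. Hence

$$J(C;\mathcal S_s,B^{(s)})\le J(C;\mathcal S_s,B)-\sum_{r<s}\lambda_r.\tag{12}$$

Call $s$ *good* if $\sum_{r<s}\lambda_r\ge1$ or $\lambda_s\le\lambda$. Every good $s$ satisfies

$$P(\mathcal S_s,B^{(s)})\le J(C;\mathcal S_s,B)-(1-\delta/2).$$

In the first case this follows from (12). In the second it follows from (9), Lemma 3 and (12). For the other indices, (12) still gives $P(\mathcal S_s,B^{(s)})\le J(C;\mathcal S_s,B)$.

An index that is not good adds more than $\lambda$ to a running sum that is still below 1. So there are at most $1/\lambda+1\le2\varepsilon w$ such indices. The average of $J(C;\mathcal S_s,B)$ over $s$ equals $J(C;\mathcal S,B)$. Averaging over $s$ and taking the infimum over $C$ yields

$$\frac1w\sum_sP(\mathcal S_s,B^{(s)})\le P(\mathcal S,B)-(1-2\varepsilon)(1-\delta/2)\le P(\mathcal S,B)-(1-\delta).$$

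After $p$ blocks, the expected potential has fallen by at least $(1-\delta)p$. By (10), $gR\ge(1-\delta)p$. This proves Theorem 2. ∎

## VI. Conclusion

For the unbalanced demands and memory ranges of Corollary 1, we have determined the leading term of the optimal load over all codes. Sharing keys among small groups attains it, so neither nonlinear coding nor caching file content improves it. For worst-case demands with $M\ge2$ and $\log M=l^{o(1)}$, we have determined the load within a factor $l^{o(1)}$, and shown that Shannon-type inequalities can miss it by a factor $l^{1/2-o(1)}$.

We have not obtained a constant-factor characterization of the worst-case load. The behavior of $R_p^*$ at the integer thresholds excluded in Corollary 1a) also remains open.

## Appendix A: Proof of Corollary 1

Fix $0<\delta<1$.

a) Let $g=\lceil\beta/(1-\alpha)\rceil$, so that $(g-1)(1-\alpha)<\beta<g(1-\alpha)$. For large $l$, Theorem 1 applies and gives $R_p^*(M)\le p/g+o(p)$.

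Choose a fixed $m$ with $\beta<g(1-\alpha-\alpha/m)$. Since $\Gamma=l^{\alpha/m+o(1)}$, Theorem 2 applies for large $l$ and gives $R_p^*(M)\ge(1-\delta)p/g$.

b) Let $\mu=\log M/\log(l/p)$. Then $\mu\to\infty$ and $\mu=l^{o(1)}$. For large $l$, Theorem 1 applies with $g=\lfloor(1-\delta)\mu\rfloor$, and its last two terms are $o(p/\mu)$.

For the outer bound, take $g=\lceil(1+\delta)\mu\rceil$ and a fixed $m$ with $(1+\delta)(1-\alpha-\alpha/m)>1-\alpha$. Again $\Gamma=l^{\alpha/m+o(1)}$, so Theorem 2 applies for large $l$.

In both cases, letting $\delta\to0$ completes the proof. ∎

## Appendix B: Proof of Corollary 2

Let $g=\lceil\log_2M\rceil$, $\Gamma_0=(64(m+1)g)^{m+3}l^{1/m}$ and $p=\lfloor l/(2\Gamma_0)\rfloor$. If $p\ge1$, Theorem 2 applies with $\delta=1/2$, because $l/(p\Gamma)\ge2$. It gives

$$R^*(M)\ge\frac p{2g}\ge\frac{l}{8g\Gamma_0}.$$

If $p=0$, the last quantity is below $1\le R^*(M)$. This proves (4). Since $m$ is arbitrary, $R^*(M)\ge l^{1-o(1)}$ whenever $\log M=l^{o(1)}$.

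Next we use a cut-set bound. Let $c=\lceil2M\rceil\le5M/2$ and $s=\min\{K,\lfloor N/c\rfloor\}$. If $s\ge1$, then $s$ caches and $c$ suitable broadcasts determine $cs$ files. Hence $cR^*(M)+sM\ge cs$, and $R^*(M)\ge s/2$. If $s=0$, use $R^*(M)\ge1$. In both cases,

$$R^*(M)\ge\tfrac1{10}\min\{K,N/M\}.$$

Together with $R^*(M)\ge l^{1-o(1)}$, this gives the lower bound.

For the upper bound, [4, Theorem 1] achieves

$$M_t=\frac{N\binom{K-1}{t-1}+\binom{K-1}{t}}{\binom{K-l}{t}},\qquad R_t=\frac{\binom K{t+1}}{\binom{K-l}{t}}$$

for integers $0\le t\le\max\{\lceil(K+1)/l-2\rceil,0\}$. Its secrecy proof also covers coalitions smaller than $l$, which hold no more shares of any file.

Take $t=\lfloor K/\Lambda\rfloor$ with $\Lambda=4(l+N/M)$. This is in the allowed range, since $K/l\ge4t$. A union bound gives $\binom{K-l}t/\binom Kt\ge1-tl/K\ge3/4$. Therefore

$$M_t\le\frac43\Big(1+\frac M4\Big)\le M,\qquad R_t\le\frac43\cdot\frac K{t+1}\le\frac{16}3\Big(l+\frac NM\Big).$$

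The choice $t=0$ gives load $K$ with memory 1. ∎

## Appendix C: Proof of Theorem 3

We construct a polymatroid explicitly, as Csirmaz [19] did to limit the entropy method in secret sharing.

*1) Construction.* Consider the real matrix with rows $k\in[K]$ and columns $(D,n)$, whose entry is 1 if $d_k=n$ and 0 otherwise. For a set $T$ of users and a set $\mathcal D$ of demands, let $\nu(T,\mathcal D)$ be the rank of the corresponding submatrix. Put $\Delta(T,\mathcal D)=|T|-\nu(T,\mathcal D)$. We use three facts.

- $\nu(T,\{D\})=|D(T)|$.
- $\Delta(T,\mathcal D)$ lies in $[0,|T|]$ and is nondecreasing in $T$.
- The increment $\nu(T,\mathcal D\cup\{D'\})-\nu(T,\mathcal D)$ lies in $[0,N]$ and is nondecreasing in $T$. Indeed, it is the dimension of a quotient of column spaces, and deleting rows induces a surjection between these quotients.

Let $Q=\lceil\sqrt{l/N}\rceil$. Define $\gamma_r=l/Q+2N(Q+1-r)$ for $0\le r\le Q$, and $\gamma_r=0$ for $r>Q$. Since $Q+1\le3\sqrt{l/N}$, we have $\gamma_0\le7\sqrt{Nl}$. Let $\omega_0=1$ and $\omega_r=\max\{0,1-(r-1)/Q\}$ for $r\ge1$.

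For a set $A$ of files, a set $\mathcal D$ of $r$ demands, and $|T|\le l$, define

$$\varphi_T(A,\mathcal D)=N+\sum_{i<r}\gamma_i-|T|+\omega_r\Delta(T,\mathcal D)-|\mathcal U\setminus A|,$$

where

$$\mathcal U=\begin{cases}[N],&r=0,\\ [N]\setminus D(T),&\mathcal D=\{D\},\\ \emptyset,&r\ge2.\end{cases}$$

For $|T|>l$, put $\varphi_T=0$. The function $\varphi_T$ plays the role of entropy conditioned on $Z_T$. For $|T|\le l$,

$$\varphi_T(A,\emptyset)=|A|,\qquad\varphi_T(A,\{D\})=\gamma_0+|A\setminus D(T)|.\tag{13}$$

*2) Increments of files and broadcasts.* We show that the increments of $\varphi_T$ are nonnegative and do not increase as $A$, $\mathcal D$ or $T$ grows. It suffices to consider $|T|\le l$.

The increment of a new file $n$ is 1 if $n\in\mathcal U$ and 0 otherwise. It has the required properties because $\mathcal U$ only shrinks. By symmetry of second differences, the increment of a broadcast also does not increase with $A$.

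Now add a new demand $D'$ to $\mathcal D$. Write $\Delta=\Delta(T,\mathcal D)$, and let $e\in[0,N]$ be the resulting increase of $\nu$. The increment of $\varphi_T$ is

$$\begin{cases}\gamma_0-|A\cap D'(T)|,&r=0,\\ \gamma_r-\Delta/Q-\omega_{r+1}e+|\mathcal U\setminus A|,&1\le r\le Q,\\ 0,&r>Q.\end{cases}$$

It is nonnegative, and the facts above show that it does not increase with $T$. It remains to compare its values before and after one more demand joins $\mathcal D$.

- For $r=0$, it is at least $\gamma_0-N$ before, and at most $\gamma_1+N=\gamma_0-N$ after.
- For $1\le r<Q$, it is at least $\gamma_r-\Delta/Q-N$ before. Afterwards it is at most $\gamma_{r+1}-(\Delta-N)/Q\le\gamma_r-\Delta/Q-N$.
- For $r\ge Q$, it is zero afterwards.

It follows that $\varphi_T$ is nonincreasing in $T$, and that

$$0\le\varphi_T\le N+(Q+1)\gamma_0\le22l .$$

*3) The caches and the key.* Let $h(0)=0$ and $h(t+1)-h(t)=22l\max\{l+1-t,0\}$. Define

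$$f(Z_T,W_A,X_{\mathcal D})=h(|T|)+\varphi_T(A,\mathcal D).$$

Step 2 verifies every monotonicity or submodularity condition in which an added element is a file or a broadcast. For $|T|\le l$, adding a cache raises $h$ by at least $22l$ and lowers $\varphi_T$ by at most $22l$. For two added caches, the second difference of $h$ is $-22l$, and that of $\varphi_T$ is at most $22l$. For $|T|>l$, all these differences vanish. So $f$ is a polymatroid.

Let $f_0$ be its value on the full set. Add $\Theta$ as a direct summand of rank $f_0-N$, and truncate the result at $f_0$. This is again a polymatroid, and it extends $f$. In it, $\Theta$ is independent of the files, and $\Theta$ and the files together determine every variable.

Finally, (13) shows that the files are independent with rank 1 each, and that (1), (2) and (3) hold. We have $f(Z_k)=22l(l+1)\le44l^2$ and $f(X_D)=\gamma_0\le7\sqrt{Nl}$. ∎
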